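\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\cspfa}{\mathsf{CSP}_f(\alpha)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof that local algorithms reach the extended Parisi value\\ on random CSPs of large clause density}
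\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Huang, and Marwaha studied random constraint satisfaction problems with a Boolean predicate $f$, uniformly random signs, and large constant clause density $\alpha$. They showed that an overlap-concentrated algorithm satisfies, with high probability, a fraction at least $\E[f]+(\ALG_\xi-\epsilon)/\sqrt{\alpha}$ of the clauses, where $\ALG_\xi$ is the infimum of the extended Parisi functional. Their theorem assumes that this infimum is attained and that $f$ has no linear Fourier terms. We give a short, self-contained proof that needs neither assumption. Our algorithm passes bounded messages on the instance as given. Its value follows from one Taylor expansion and one characteristic function, and its parameters come from a separating hyperplane in finite dimension.
\end{abstract}

\setcounter{tocdepth}{2}
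\tableofcontents

\section{Introduction}

To decide whether shallow quantum circuits such as the QAOA~\cite{fgg} help with an optimization problem, one needs a limit on what the circuits can do and a classical algorithm to compare with that limit. For sparse random constraint satisfaction problems (CSPs) with even predicates and large clause density, the limit comes from the branching overlap gap property~\cite{hs,clss,jmss}. The matching classical algorithm is the main theorem of Chen, Huang, and Marwaha~\cite{chm}.

Their proof is long, largely because their algorithm builds each spin from many small unbounded increments that imitate a diffusion. The analysis must follow every increment, bound its moments, and show at the end that the spin nearly lies in $[-1,1]$. It also imports from~\cite{ams20} the variational analysis of a minimizer of the Parisi functional.

We work in the opposite order. We first choose the \emph{final} spin, as a smooth $[-1,1]$-valued function of a Gaussian path, and then take the earlier messages to be its conditional expectations. These messages are bounded, rounding costs nothing, and the value can be computed in one step. The proof uses only textbook probability and convexity, together with the explicit solution of the Parisi equation for step functions.

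\subsection{Background}

We identify a predicate $f:\{\pm1\}^r\to\{0,1\}$ with its multilinear extension, and attach a polynomial $\xi$ to it:
\[
f(x)=\sum_{S\subseteq[r]}\hat f(S)\prod_{j\in S}x_j\,,
\qquad \E[f]=\hat f(\varnothing)\,,
\qquad \xi(s)=\sum_{S\neq\varnothing}\hat f(S)^2s^{|S|}\,.
\]
Thus $f$ has no linear terms exactly when $\xi'(0)=0$.

\begin{definition}[Random CSP]
An instance of $\cspfa$ has $n$ variables and $\lfloor\alpha n\rfloor$ independent clauses. A clause $a$ consists of a list $\partial a$ of $r$ independent uniform variables, together with independent uniform signs $\sigma_{a,1},\dots,\sigma_{a,r}$. Write $f_a(v)=f(\sigma_{a,1}v_1,\dots,\sigma_{a,r}v_r)$. The \emph{satisfying fraction} of $x\in\{\pm1\}^n$ is the average of $f_a(x_{\partial a})$ over the clauses.
\end{definition}

\begin{definition}[Overlap concentration~\cite{hs,chm}]
Two instances are \emph{$t$-correlated} if they share a fraction $t$ of their clauses and their other clauses are independent. A randomized algorithm $\cA$ is \emph{overlap-concentrated} over $\cspfa$ if, for each $t\in[0,1]$ and $t$-correlated $\cI_1,\cI_2$, the difference between $\frac1n\langle\cA(\cI_1),\cA(\cI_2)\rangle$ and its mean tends to zero in probability as $n\to\infty$. The probability and the mean include the randomness of $\cA$.
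\end{definition}

Let $(W_t)_{t\in[0,1]}$ be the continuous centered Gaussian process with
\[
\E[W_sW_t]=\xi'(\min(s,t))\,,
\]
that is, a Brownian motion read at time $\xi'(t)$. Let $\mathcal L_\xi$ be the set of right-continuous $\mu:[0,1)\to\R_{\ge0}$ such that $\xi''\mu$ is integrable and has finite total variation on $[0,t]$ for each $t<1$. For $\mu\in\mathcal L_\xi$, let $\Phi=\Phi^\mu$ solve the Parisi equation
\begin{equation}\label{eq:pde}
\Phi_t+\tfrac12\xi''(t)\big(\Phi_{xx}+\mu(t)\Phi_x^2\big)=0\,,\qquad \Phi(1,x)=|x|\,.
\end{equation}
The Parisi functional and the \emph{extended Parisi value}~\cite{ams20} are
\begin{equation}\label{eq:alg}
\sfP_\xi(\mu)=\E[\Phi^\mu(0,W_0)]-\frac12\int_0^1\xi''(t)\mu(t)\,t\,\dd t\,,
\qquad
\ALG_\xi=\inf_{\mu\in\mathcal L_\xi}\sfP_\xi(\mu)\,.
\end{equation}
If $f$ has no linear terms, then $W_0=0$ and this is the definition used in~\cite{chm}. All we need to know about $\mathcal L_\xi$ is that it contains the \emph{step functions}, by which we mean nonnegative right-continuous functions that are constant on each of finitely many intervals.

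\subsection{Statement of results}

\begin{theorem}\label{thm:main}
Let $f:\{\pm1\}^r\to\{0,1\}$ be any predicate and let $\epsilon>0$. There is $\alpha_0$ such that for each $\alpha\ge\alpha_0$, some randomized algorithm is overlap-concentrated over $\cspfa$ and has satisfying fraction at least
\[
\E[f]+\frac{\ALG_\xi-\epsilon}{\sqrt\alpha}
\]
with high probability as $n\to\infty$, over both the instance and the internal randomness.
\end{theorem}

The main theorem of~\cite{chm} is this statement under two further hypotheses: $f$ has no linear terms, and the infimum in~\eqref{eq:alg} is attained. Removing them is the subject of the first two open questions in that paper. In particular, Theorem~\ref{thm:main} covers Max-$k$-SAT.

The algorithm is local and uses $O(n)$ arithmetic operations and evaluations of finitely many fixed functions. These functions depend only on $f$ and $\epsilon$. We prove that they exist, but give no formula for them.

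For even $f$, the theorem is tight. By~\cite[Corollary 6.10]{jmss}, for each $\epsilon>0$ and all large $\alpha$, every overlap-concentrated algorithm has satisfying fraction at most $\E[f]+(\ALG_\xi+\epsilon)/\sqrt\alpha$ with high probability. In~\cite{chm}, this bound and the overlap concentration of shallow circuits~\cite{clss} are combined with the main theorem to obtain a corollary on the failure of log-depth quantum advantage, for even predicates at large density. The minimizer assumption enters that corollary only through the main theorem, so it can be dropped there too.

\subsection{Proof overview}

Section~\ref{sec:alg} defines a message-passing algorithm with arbitrary bounded smooth nonlinearities. Because it is local, it is overlap-concentrated, and its value can be computed at one clause of a Poisson hypertree. The rest of the proof has three steps.
\begin{enumerate}
\item One clause changes the fields at its variables by $O(\alpha^{-1/2})$. A first-order expansion in this change gives the value up to $O(1/\alpha)$ (Section~\ref{sec:indep}).
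\item Suppose the messages have the covariance of a martingale with second moment $t$ at time $t$. Then the fields converge to $W$ as $\alpha\to\infty$, and the coefficient of $\alpha^{-1/2}$ in the value converges to the correlation of the final spin with the final field (Section~\ref{sec:se}).
\item By convex duality, some $[-1,1]$-valued martingale has correlation at least about $\ALG_\xi$ with $W_1$, and has second moment \emph{greater than} $t$ at each time $t$ up to nearly $1$. This inequality is enough: a variable can lower the second moment to exactly $t$ by randomly repeating its previous message (Section~\ref{sec:nonlin}).
\end{enumerate}
The last observation is what removes the minimizer. In~\cite{ams20,chm}, the exact second moment comes from the optimality conditions at a minimizer. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.15\textwidth}|p{0.42\textwidth}|p{0.32\textwidth}|}
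\hline
\textbf{Step} & \textbf{In~\cite{chm} (arXiv version)} & \textbf{Here}\\\hline
Input & Reduction to index-regular hypergraphs & The instance as given\\\hline
Value & Telescoping sum, with conditional independence lemmas and moment bounds & One Taylor expansion\\\hline
State evolution & Conditional moments of all orders, then Wasserstein convergence & Characteristic function of a Poisson sum\\\hline
Nonlinearities & Assumed minimizer; its analysis and the SDE discretization bounds are cited from~\cite{ams20} & It\^o's formula, a separating hyperplane, and coin flips\\\hline
Rounding & Truncation and its error analysis & Exact, by multilinearity\\\hline
\end{tabular}
\caption{\footnotesize The steps of the original proof and their replacements.}
\label{tab:compare}
\end{table}

\subsection{Related work}

\paragraph{Message passing for spin glasses}
Optimization by orthogonal increments is due to Subag~\cite{subag}. Montanari~\cite{montanari} and El Alaoui, Montanari, and Sellke~\cite{ams20} developed it into message passing with martingale iterates, and Sellke~\cite{sellke} treated external fields. We take from these works both the martingale structure and the normalization of its second moment. Huang, Sellke, and Sun~\cite{hss} relate message passing to more general stochastic control problems in the setting of projection pursuit.

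\paragraph{Local algorithms on sparse instances}
The closest works are~\cite{chm} and its predecessor~\cite{ams21} on Max-Cut in regular graphs. Our recursion has the same form as that of~\cite{chm}, with different nonlinearities, and the plan of passing to a tree and proving a central limit theorem comes from these two papers. The expansion in Section~\ref{sec:indep} is the reaction-term calculation of the cavity method~\cite{mpv}. El Cheairi and Gamarnik~\cite{eg} treat Max-Cut on Erd\H{o}s--R\'enyi graphs by another route, transferring the dense algorithm through low-degree polynomials.

\paragraph{Martingale forms of the Parisi functional}
The control representation of the Parisi equation is due to~\cite{bk,ac,jt}, and \cite[Section 4]{ams20} interprets $\mu$ as a Lagrange multiplier for the second-moment constraint. Mourrat~\cite{mourrat} rewrote the Parisi formula as a supremum over martingales; see~\cite{cgklm} for related formulas at zero temperature. Our Lemma~\ref{lem:parisi} is a zero-temperature version of one inequality in~\cite[Lemma 2.2]{mourrat}. The idea of randomizing the martingale to gain convexity also appears in that paper. What we add is the use of conditional expectations of a bounded output as messages, and the random delay that makes a one-sided constraint sufficient.

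\section{A local algorithm with bounded messages}\label{sec:alg}

A \emph{seed} is a random variable with finitely many values. Call a function of a seed and finitely many real arguments \emph{admissible} if it takes values in $[-1,1]$ and, for each value of the seed, is $C^2$ with bounded first and second derivatives.

The algorithm is shown in Figure~\ref{fig:alg}. It ignores any clause that repeats a variable. We write $\partial i$ for the set of remaining clauses that contain $i$, and $\D_if_a$ for the derivative of $f_a$ in the argument occupied by $i$. By multilinearity, $\D_if_a$ does not depend on that argument, and $|\D_if_a|\le1$ on $[-1,1]^r$. Bold letters denote vectors, such as $\vz^\ell_{\partial a\to a}=(z^\ell_{i\to a})_{i\in\partial a}$, $\vw_{i\to a}=(w^\ell_{i\to a})_{\ell=0}^L$, and $\vy_{a\to i}=(y^\ell_{a\to i})_{\ell=0}^L$.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.94\textwidth}{
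\textbf{Parameters:} An integer $L\ge1$, the law of a seed $\omega$, and admissible \emph{nonlinearities} $F_\ell(\omega;w^0,\dots,w^{\ell-1})$ for $0\le\ell\le L+1$. None of these depends on $\alpha$ or $n$.

\medskip
\textbf{Algorithm:}
\begin{enumerate}
\item Each variable $i$ draws a copy $\omega_i$ of $\omega$ and a uniform threshold $\theta_i\in[-1,1]$, all independently.
\item For $\ell=0,\dots,L$, compute for all clauses $a$ and all $i\in\partial a$, in this order,
\[
z^\ell_{i\to a}=F_\ell(\omega_i;w^0_{i\to a},\dots,w^{\ell-1}_{i\to a})\,,\qquad
y^\ell_{a\to i}=\D_if_a(\vz^\ell_{\partial a\to a})\,,\qquad
w^\ell_{i\to a}=\frac1{\sqrt\alpha}\sum_{b\in\partial i\setminus a}y^\ell_{b\to i}\,.
\]
\item For each variable $i$, compute $\vw_i=\alpha^{-1/2}\sum_{b\in\partial i}\vy_{b\to i}$ and $z_i=F_{L+1}(\omega_i;\vw_i)$.
\end{enumerate}
\textbf{Output:} $x_i=1$ if $\theta_i\le z_i$, and $x_i=-1$ otherwise.
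}}
\caption{\footnotesize The algorithm. Given everything but the thresholds, the $x_i$ are independent with means $z_i$.}
\label{fig:alg}
\end{figure}

A \emph{branch} is the following random hypertree, grown from one variable. For each position $j\in[r]$, every variable has an independent $\mathrm{Poisson}(\alpha)$ number of child clauses in which it occupies position $j$. The other $r-1$ positions of each child clause hold new variables, and all signs are independent and uniform. Let $\cT$ consist of a root clause $o$ with uniform signs and variables $1,\dots,r$, with an independent branch grown from each of these variables. Run the algorithm on $\cT$, and set
\[
V_\alpha=\E[f_o(x_1,\dots,x_r)]\,.
\]

\begin{lemma}\label{lem:local}
Fix $\alpha$ and the parameters. The algorithm is overlap-concentrated over $\cspfa$, and its satisfying fraction converges in probability to $V_\alpha$ as $n\to\infty$.
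\end{lemma}

\begin{proof}
The output $x_i$ is determined by the clauses, seeds, and thresholds within distance $L+1$ of $i$. We recall the standard local limit of such neighborhoods. Fix finitely many distinct variables in an instance with $\alpha n-O(1)$ clauses. Explore their neighborhoods by repeatedly taking a discovered variable and revealing all clauses that contain it. While the explored part has bounded size, the $\alpha n-O(1)$ unrevealed clauses are i.i.d., with entries uniform on the $n-O(1)$ variables not yet processed. So the numbers of new clauses with the current variable in positions $1,\dots,r$ tend to independent $\mathrm{Poisson}(\alpha)$ variables. With high probability, the other entries of these clauses are distinct and undiscovered. A branch cut at depth $L+1$ is almost surely finite. Hence the neighborhoods, up to relabeling, converge jointly in total variation to disjoint independent branches cut at that depth.

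Take two clauses $a\ne b$. With high probability their $2r$ variables are distinct. Apply the above to these variables in the instance formed by the other clauses. It shows that $(f_a(x_{\partial a}),f_b(x_{\partial b}))$ converges in law to two independent copies of $f_o(x_1,\dots,x_r)$. The clauses are exchangeable, so the satisfying fraction has mean tending to $V_\alpha$ and variance tending to $0$.

A $t$-correlated pair of instances is a list of independent clauses of three colors: shared, first only, and second only. Their densities are $t\alpha$, $(1-t)\alpha$, and $(1-t)\alpha$. The same exploration, with one Poisson count for each color and position, shows that the colored neighborhoods of two distinct variables are asymptotically disjoint and independent. The product $\cA(\cI_1)_i\,\cA(\cI_2)_i\in\{\pm1\}$ is determined by the colored neighborhood of $i$ and the random choices made in it, whether the two runs use the same or independent randomness. The variables are exchangeable, so the average of these products has variance tending to $0$. Chebyshev's inequality gives both claims.
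\end{proof}

\section{Independence on the hypertree}\label{sec:indep}

From now on we work on $\cT$. Since $\D_if_a$ does not depend on the argument occupied by $i$, induction on $\ell$ shows that a message sent toward the root depends only on the subtree it comes from. This gives two facts.
\begin{enumerate}
\item[(I1)] The pairs $(\omega_i,\vw_{i\to o})$, $i\in[r]$, are i.i.d.\ and independent of the signs of $o$. Also, $\omega_i$ is independent of $\vw_{i\to o}$.
\item[(I2)] The vector $\sqrt\alpha\,\vw_{1\to o}$ is the sum of $r$ independent compound Poisson vectors. The $j$th one is the sum of a $\mathrm{Poisson}(\alpha)$ number of independent copies of $\vy_{o\to j}$.
\end{enumerate}
The polynomial $\xi$ enters through the following identity.

\begin{lemma}\label{lem:fourier}
Let $(X_i,Y_i)$, $i\in[r]$, be i.i.d.\ bounded pairs, independent of the signs of $o$. Then
\[
\E[f_o(X)]=\E[f]\,,\qquad \E[\D_if_o(X)]=0\,,\qquad
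\sum_{i=1}^r\E\big[\D_if_o(X)\,\D_if_o(Y)\big]=\xi'\big(\E[X_1Y_1]\big)\,.
\]
\end{lemma}

\begin{proof}
The coefficient of $\prod_{j\in S}x_j$ in $f_o$ is $\hat f(S)\prod_{j\in S}\sigma_{o,j}$. These products of signs are orthonormal, and have mean zero unless $S=\varnothing$. This gives the first two identities. It also shows that the last sum equals $\sum_i\sum_{S\ni i}\hat f(S)^2\,\E[X_1Y_1]^{|S|-1}=\xi'(\E[X_1Y_1])$.
\end{proof}

\subsection{Expanding the value of a clause}

Let $z^{L+1}_{i\to o}=F_{L+1}(\omega_i;\vw_{i\to o})$, which is the value $z_i$ would take if the root clause were deleted. Write $\nabla_\ell$ for the derivative in the argument $w^\ell$.

\begin{proposition}\label{prop:value}
For fixed parameters, as $\alpha\to\infty$,
\[
V_\alpha=\E[f]+\frac1{\sqrt\alpha}\sum_{\ell=0}^L
\E\big[\nabla_\ell F_{L+1}(\omega_1;\vw_{1\to o})\big]\;
\xi'\big(\E[z^\ell_{1\to o}\,z^{L+1}_{1\to o}]\big)+O\Big(\frac1\alpha\Big)\,.
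\]
\end{proposition}

\begin{proof}
Since $f_o$ is multilinear, averaging over the thresholds gives $V_\alpha=\E[f_o(z_1,\dots,z_r)]$. Here
\[
z_i=F_{L+1}\big(\omega_i;\ \vw_{i\to o}+\alpha^{-1/2}\vy_{o\to i}\big)\,,
\qquad y^\ell_{o\to i}=\D_if_o(\vz^\ell_{\partial o\to o})\in[-1,1]\,.
\]
As $F_{L+1}$ is admissible, Taylor's theorem gives, with a deterministic bound on the error,
\[
f_o(z_1,\dots,z_r)=f_o(\vz^{L+1}_{\partial o\to o})
+\frac1{\sqrt\alpha}\sum_{\ell=0}^L\sum_{i=1}^r
\nabla_\ell F_{L+1}(\omega_i;\vw_{i\to o})\cdot
\D_if_o(\vz^{L+1}_{\partial o\to o})\cdot\D_if_o(\vz^{\ell}_{\partial o\to o})
+O\Big(\frac1\alpha\Big)\,.
\]
In each summand, the first factor depends only on $(\omega_i,\vw_{i\to o})$. The other two depend only on the signs of $o$ and the pairs with index different from $i$. By (I1), the first factor is independent of the other two, and its mean does not depend on $i$. Take expectations and apply Lemma~\ref{lem:fourier}.
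\end{proof}

\section{State evolution by characteristic functions}\label{sec:se}

Fix times $0=t_0<t_1<\dots<t_L\le1$, and let $\vW=(W_{t_0},\dots,W_{t_L})$. With the seed $\omega$ independent of $W$, define the Gaussian counterparts of the messages by
\[
Z_\ell=F_\ell(\omega;W_{t_0},\dots,W_{t_{\ell-1}})\,,\qquad 0\le\ell\le L+1\,.
\]
We ask one thing of the nonlinearities.

\begin{property}[Martingale covariance]\label{prop:cov}
$\E[Z_kZ_\ell]=t_k$ whenever $0\le k\le L$ and $k\le\ell\le L+1$.
\end{property}

\begin{theorem}\label{thm:se}
Assume Property~\ref{prop:cov}. As $\alpha\to\infty$, the vector $\vw_{1\to o}$ converges in law to $\vW$, and
\[
\sqrt\alpha\,\big(V_\alpha-\E[f]\big)\longrightarrow\E[Z_{L+1}W_{t_L}]\,.
\]
\end{theorem}

\begin{proof}
Fix $s=(s_0,\dots,s_L)\in\R^{L+1}$. The vectors $\vy_{o\to j}$ are uniformly bounded. By Lemma~\ref{lem:fourier}, they are centered and $\sum_j\E[y^k_{o\to j}y^{k'}_{o\to j}]=\xi'(\E[z^k_{1\to o}z^{k'}_{1\to o}])$. So (I2) gives
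\begin{equation}\label{eq:cf}
\begin{aligned}
\E\,e^{\mathrm i\langle s,\vw_{1\to o}\rangle}
&=\exp\bigg(\alpha\sum_{j=1}^r\E\Big[e^{\mathrm i\langle s,\vy_{o\to j}\rangle/\sqrt\alpha}-1\Big]\bigg)\\
&=\exp\bigg(-\frac12\sum_{k,k'=0}^Ls_ks_{k'}\,\xi'\big(\E[z^k_{1\to o}z^{k'}_{1\to o}]\big)+O(\alpha^{-1/2})\bigg)\,.
\end{aligned}
\end{equation}
Suppose that the first $\ell$ coordinates of $\vw_{1\to o}$ converge jointly in law to those of $\vW$. This is vacuous for $\ell=0$. The nonlinearities are bounded and continuous, and $\omega_1$ is independent of $\vw_{1\to o}$, so
\begin{equation}\label{eq:mom}
\E[z^k_{1\to o}z^{k'}_{1\to o}]\longrightarrow\E[Z_kZ_{k'}]\qquad\text{for all }k,k'\le\ell\,.
\end{equation}
If $\ell\le L$, this limit is $\min(t_k,t_{k'})$ by Property~\ref{prop:cov}. Taking $s$ supported on $\{0,\dots,\ell\}$ in~\eqref{eq:cf} then shows that the first $\ell+1$ coordinates converge. By induction, $\vw_{1\to o}$ converges to $\vW$, and \eqref{eq:mom} holds with $\ell=L+1$.

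The derivatives of $F_{L+1}$ are also bounded and continuous, so we may pass to the limit in Proposition~\ref{prop:value}:
\[
\sqrt\alpha\,\big(V_\alpha-\E[f]\big)\longrightarrow
\sum_{\ell=0}^L\E\big[\nabla_\ell F_{L+1}(\omega;\vW)\big]\,\xi'(t_\ell)\,.
\]
Since $\xi'(t_\ell)=\E[W_{t_\ell}W_{t_L}]$, the right side equals $\E[F_{L+1}(\omega;\vW)\,W_{t_L}]$ by Gaussian integration by parts, which holds for singular covariances too.
\end{proof}

\section{Constructing the nonlinearities}\label{sec:nonlin}

It remains to satisfy Property~\ref{prop:cov} while making $\E[Z_{L+1}W_{t_L}]$ exceed $\ALG_\xi-\epsilon$. This is a question about $W$ alone.

\begin{definition}[Rule]
A \emph{rule} is a random variable $G=g(\kappa;W_0,W_{1/N},W_{2/N},\dots,W_1)$, where $N\ge1$ is an integer, $\kappa$ is a seed independent of $W$, and $g$ is admissible. Its martingale and second-moment profile are
\[
M_t=\E\big[G\mid\kappa,(W_s)_{s\le t}\big]\,,\qquad q_G(t)=\E[M_t^2]\,.
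\]
\end{definition}

The function $q_G$ is nondecreasing, and $N$ can always be replaced by a multiple. Given two rules, we can choose between them with an independent biased coin that is recorded in the seed. The result is again a rule, so \emph{the set of pairs $(\E[GW_1],q_G)$ is convex}.

\subsection{Bounding the Parisi functional}

\begin{lemma}\label{lem:parisi}
Suppose $\xi''\not\equiv0$. For every step function $\mu$,
\[
\sfP_\xi(\mu)\le\sup_{\text{rules }G}\bigg\{\E[GW_1]+\frac12\int_0^1\xi''(t)\mu(t)\big(q_G(t)-t\big)\,\dd t\bigg\}\,.
\]
\end{lemma}

\begin{proof}
On an interval $[a,b)$ where $\mu$ equals a constant $c$, the solution of~\eqref{eq:pde} is given by the Cole--Hopf formula
\[
\Phi(t,x)=c^{-1}\log\E\exp\big(c\,\Phi(b,x+W_b-W_t)\big)\,,
\]
read as $\E[\Phi(b,x+W_b-W_t)]$ when $c=0$. This formula gives the usual regularity (see also~\cite[Section 6]{ams20}). The function $\Phi$ is continuous on $[0,1]\times\R$ and $1$-Lipschitz in $x$. For $t$ bounded away from $1$, it is piecewise $C^1$ in $t$ and smooth in $x$, with $\Phi_{xx}$ bounded. Hence the equation
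\[
X_t=W_t+\int_0^t\xi''(s)\mu(s)\,u_s\,\dd s\,,\qquad u_s=\Phi_x(s,X_s)\,,
\]
has a solution on $[0,1)$ adapted to $W$. It extends continuously to $t=1$ because $|u_s|\le1$. By It\^o's formula and~\eqref{eq:pde}, $\dd\Phi(t,X_t)=\frac12\xi''\mu\,u_t^2\,\dd t+u_t\,\dd W_t$. Taking expectations and letting $t\uparrow1$,
\[
\E[\Phi(0,W_0)]=\E|X_1|-\frac12\int_0^1\xi''\mu\,\E[u_t^2]\,\dd t\,.
\]
Put $H=\sgn X_1$ and $H_t=\E[H\mid(W_s)_{s\le t}]$. Then $\E|X_1|=\E[HX_1]=\E[HW_1]+\int_0^1\xi''\mu\,\E[H_tu_t]\,\dd t$. Since $2H_tu_t-u_t^2\le H_t^2$, we obtain
\[
\sfP_\xi(\mu)\le\E[HW_1]+\frac12\int_0^1\xi''\mu\,\big(\E[H_t^2]-t\big)\,\dd t\,.
\]
The right side is continuous in $H\in L^2$, because conditional expectation is a contraction. So it suffices to approximate $H$ in $L^2$ by rules with a constant seed. By martingale convergence, $H$ is the $L^2$ limit of $\E[H\mid W_0,W_{1/N},\dots,W_1]$ as $N\to\infty$ along powers of $2$. Each of these is a Borel function of finitely many Gaussians with values in $[-1,1]$. It is therefore an $L^2$ limit of smooth compactly supported functions of them with values in $[-1,1]$.
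\end{proof}

\subsection{A separating hyperplane}

We now find a rule with large correlation whose second moment stays ahead of time.

\begin{proposition}\label{prop:rule}
Let $A<\ALG_\xi$ and $T\in(0,1)$. There are an integer $K\ge1$ and a rule $G$ such that, with $\delta=T/K$,
\[
\E[GW_1]>A\qquad\text{and}\qquad q_G(k\delta)>(k+1)\delta\quad\text{for }0\le k<K\,.
\]
\end{proposition}

\begin{proof}
If $\xi''\equiv0$, then $W_1=W_0$ and $\ALG_\xi=\E|W_0|$, so $K=1$ and $G=\tanh(c^2W_0+c)$ work for large $c$. Otherwise $\xi''>0$ on $(0,1]$. Choose $K$ so large that $A+2\delta A/(1-T)<\ALG_\xi$.

Suppose that no rule satisfies all $K+1$ inequalities. Then the vectors of differences between their left and right sides form a convex subset of $\R^{K+1}$ that misses the open positive orthant. By the separating hyperplane theorem, there are $\lambda,\lambda_0,\dots,\lambda_{K-1}\ge0$, not all zero, such that
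\begin{equation}\label{eq:sep}
\lambda\big(\E[GW_1]-A\big)+\sum_{k=0}^{K-1}\lambda_k\big(q_G(k\delta)-(k+1)\delta\big)\le0
\qquad\text{for every rule }G\,.
\end{equation}
Let $\Lambda=\sum_k\lambda_k$. The rule $G\equiv1$ has $\E[GW_1]=0$ and $q_G\equiv1$, so \eqref{eq:sep} gives $(1-T)\Lambda\le\lambda A$. This forces $\lambda>0$. Rescale so that $\lambda=1$; then $\Lambda\le A/(1-T)$.

Define a step function $\mu$ as follows. For $1\le k<K$, it is constant on $I_k=[(k-1)\delta,k\delta)$, with $\frac12\int_{I_k}\xi''\mu\,\dd t=\lambda_k$. Elsewhere it is zero. For $t\in I_k$, we have $q_G(t)-t\le q_G(k\delta)-(k-1)\delta$. Hence every rule satisfies
\[
\E[GW_1]+\frac12\int_0^1\xi''\mu\,\big(q_G(t)-t\big)\,\dd t
\le\E[GW_1]+\sum_{k=0}^{K-1}\lambda_k\big(q_G(k\delta)-(k-1)\delta\big)
\le A+2\delta\Lambda\,.
\]
The first inequality also uses that the $k=0$ term is nonnegative, and the second is~\eqref{eq:sep}. By Lemma~\ref{lem:parisi}, $\sfP_\xi(\mu)\le A+2\delta A/(1-T)<\ALG_\xi$. This contradicts the definition of $\ALG_\xi$.
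\end{proof}

\subsection{Delaying the martingale}

\begin{lemma}\label{lem:delay}
Let $T\in(0,1)$ be rational, and let $G$ be a rule as in Proposition~\ref{prop:rule}, with martingale $M$. There are times $0=t_0<\dots<t_L=T$, a seed $\omega$, and admissible nonlinearities that satisfy Property~\ref{prop:cov} and have $Z_{L+1}=M_T$.
\end{lemma}

\begin{proof}
Replace $N$ by a multiple so that $N\delta$ is an integer. Put $t_\ell=\ell/N$ and $L=NT$. For $1\le\ell\le L$, the interval $[t_{\ell-1},t_\ell]$ lies in some $[k\delta,(k+1)\delta]$ with $k<K$. So $q_G(t_{\ell-1})\ge q_G(k\delta)>t_\ell$, and
\[
p_\ell=\frac{t_\ell-t_{\ell-1}}{q_G(t_{\ell-1})-t_{\ell-1}}\in(0,1)\,.
\]
Let $\beta_\ell\sim\mathrm{Bernoulli}(p_\ell)$ be coins, independent of each other and of $(\kappa,W)$. Take $\omega=(\kappa,\beta_1,\dots,\beta_L)$, and set
\[
Z_0=0\,,\qquad
Z_\ell=\beta_\ell M_{t_{\ell-1}}+(1-\beta_\ell)Z_{\ell-1}\quad(1\le\ell\le L)\,,\qquad
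Z_{L+1}=M_{t_L}\,.
\]
Since $W$ has independent increments, $M_{t_\ell}$ is obtained by integrating $g$ over the increments after time $t_\ell$. It is thus an admissible function of $(\kappa;W_{t_0},\dots,W_{t_\ell})$. It follows that $Z_\ell=F_\ell(\omega;W_{t_0},\dots,W_{t_{\ell-1}})$ for admissible functions $F_\ell$.

We have $\E[Z_0^2]=t_0$, and by induction $\E[Z_\ell^2]=p_\ell\,q_G(t_{\ell-1})+(1-p_\ell)\,t_{\ell-1}=t_\ell$ for $1\le\ell\le L$. Given the coins, the sequence $Z_0,\dots,Z_{L+1}$ is a run of zeros followed by values of the martingale $M$ at deterministic nondecreasing times. Therefore $\E[Z_kZ_\ell]=\E[Z_k^2]$ for $k\le\ell$, which gives Property~\ref{prop:cov}.
\end{proof}

\subsection{Reaching the extended Parisi value}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a rational $T\in(0,1)$ with $\sqrt{\xi'(1)-\xi'(T)}\le\epsilon/2$. Take the rule $G$ from Proposition~\ref{prop:rule} with $A=\ALG_\xi-\epsilon/2$, and run the algorithm with the parameters from Lemma~\ref{lem:delay}. By Theorem~\ref{thm:se} and $|G|\le1$,
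\[
\lim_{\alpha\to\infty}\sqrt\alpha\,\big(V_\alpha-\E[f]\big)
=\E[M_TW_T]=\E[GW_T]\ge\E[GW_1]-\E|W_1-W_T|>\ALG_\xi-\epsilon\,.
\]
So there is $\alpha_0$ such that $V_\alpha>\E[f]+(\ALG_\xi-\epsilon)/\sqrt\alpha$ for all $\alpha\ge\alpha_0$. For each such $\alpha$, Lemma~\ref{lem:local} gives both the high-probability bound and overlap concentration.
\end{proof}

\section{Open questions}

The proof gives no bound on $L$ or $\alpha_0$ in terms of $\epsilon$, because the approximation by rules in Lemma~\ref{lem:parisi} is qualitative. For the Sherrington--Kirkpatrick model, polynomial dependence on $1/\epsilon$ has been obtained under a full-support hypothesis, with oracle access to the Parisi solution~\cite{hcko}. Can $L$ and $\alpha_0$ be taken polynomial in $1/\epsilon$ for every predicate?

Theorem~\ref{thm:main} holds for all predicates, but the upper bound that we quoted from~\cite{jmss} is for even ones. We make no claim of optimality for other predicates. Our argument also does not decide whether the infimum in~\eqref{eq:alg} is attained; it shows only that the algorithm does not need a minimizer.

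\end{document}
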